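\documentclass[11pt,fleqn]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cR{\mathcal{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\supp}{supp}

\title{Ratio limits of nonnegative block tri-diagonal matrices and Yaglom limits of multi-dimensional QBD processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First, we prove the strong ratio limit property for nonnegative matrices with the structure of a two-dimensional quasi-birth-and-death (QBD) process. We assume only that the matrix, and its restrictions obtained by deleting one or both axes, are irreducible and aperiodic. If the growth rate $\rho$ of its powers exceeds that of the interior part, every entry of the $n$-th power is asymptotic to $C\rho^n n^{-\kappa}$ with $\kappa\in\{0,1/2,3/2\}$.
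Second, we consider QBD processes that satisfy the same kind of irreducibility and aperiodicity condition, are killed from finitely many states, and have a lifetime with an exponential moment. In dimension two, every such process has a Yaglom limit. In each dimension $d\ge4$, we construct one that has no Yaglom limit from any initial state. Dimension three remains open.

\smallskip
{\it Keywords}: Nonnegative matrix, convergence parameter, quasi-birth-and-death process, strong ratio limit property, quasi-stationary distribution, Yaglom limit
\end{abstract}

\section{Introduction}

We ask whether a multi-dimensional quasi-birth-and-death process (QBD process for short) settles down when it is conditioned to survive for a long time. The typical example is a stable queueing network during a long busy period.
Let $\{Y_n\}=\{(X_n,J_n)\}$ be a QBD process with level $X_n\in\Z_+^d$ and finitely many phases $J_n$, killed, for instance, when the level reaches the origin. Let $P$ be its substochastic transition matrix and $\tau$ its lifetime. The \emph{Yaglom limit} from a state $y$ is the probability distribution
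\begin{equation}
\nu_y=\lim_{n\to\infty}\PP_y(Y_n\in\cdot\mid\tau>n), \label{eq:yaglom}
\end{equation}
if it exists. The convergence parameter $\cp(P)$ gives the exponential order $\rho=\cp(P)^{-1}$ of $P^n$. Existence of (\ref{eq:yaglom}) is a finer matter. It follows from the \emph{strong ratio limit property}, which says that, for a reference state $o$, all states $y,y'$ and all $k\in\Z$,
\begin{equation}
\lim_{n\to\infty}\frac{P^{n+k}(y,y')}{P^n(o,o)}=\rho^kH(y,y')\quad\mbox{for some }H(y,y')\in(0,\infty). \label{eq:srlp}
\end{equation}
For uniformly aperiodic $\rho^{-1}$-recurrent matrices, (\ref{eq:srlp}) goes back to \cite{KO}. Busy periods, however, often give $\rho^{-1}$-transient matrices, as the M/M/1 queue already does.

For $d=1$, quasi-stationary distributions were obtained by matrix analytic methods in \cite{Kijima,Bean,LiZhao}. Kesten \cite{Kesten} proved (\ref{eq:yaglom}) and (\ref{eq:srlp}) for chains on a half-line with bounded jumps, under uniform irreducibility and aperiodicity conditions. He also gave a spatially inhomogeneous chain with no Yaglom limit. When the limit exists, it may depend on $y$ \cite{FM}.

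For $d\ge2$, the process is a one-dimensional QBD process with countably many phases. Ozawa \cite{Ozawa}, the starting point of this paper, extended the theory of \cite{Kijima,LiZhao} to nonnegative block tri-diagonal matrices with countable blocks. For such a matrix $Q$ with repeating blocks $A_{-1},A_0,A_1$ and no special boundary blocks, his formula is
\begin{equation}
\cp(Q)=\sup_{\theta\in\R}\cp(e^{-\theta}A_{-1}+A_0+e^{\theta}A_1).
\end{equation}
Applied to one coordinate after another, it gives the exponential order for a process killed on the whole boundary. With reflecting boundaries, large deviations describe the essential spectral radius \cite{IR}. Sharper results in time are known for particular models, such as two queues in series \cite{Blanc} and unmodulated walks killed outside a cone \cite{DW}. The tails of the stationary distribution are well understood for $d=2$ \cite{Miyazawa,Ozawa13}. We know of no general theorem on (\ref{eq:yaglom}) or (\ref{eq:srlp}) for reflecting QBD processes with $d\ge2$, and of no counterexample among them.

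In Section \ref{sec:matrix}, \textit{we prove (\ref{eq:srlp}) for every two-dimensional QBD matrix that satisfies the irreducibility and aperiodicity condition (a1) below} (Theorem \ref{th:srlp}). The matrix need not be substochastic, and no drift, recurrence or genericity condition is imposed. There are two cases. If $\rho$ exceeds the growth rate $\gamma$ of the interior part, we obtain exact asymptotics of $P^n$, with the three exponents familiar from walks on a half-line \cite{Lalley}. If $\rho=\gamma$, we prove that the positive left and right $\rho$-eigenvectors are unique.

In Section \ref{sec:process}, we consider processes that satisfy (a1), are killed from finitely many states and have a lifetime with an exponential moment. \textit{The Yaglom limit always exists if $d=2$} (Theorem \ref{th:yaglom}), \textit{and it can fail to exist for each $d\ge4$}, even with a single phase (Theorem \ref{th:counter}). Section \ref{sec:conclusion} lists what is left open.

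\medskip
\textit{Notations.}
We put $D=\{1,\dots,d\}$, $\supp x=\{i;x_i>0\}$ and $|x|=\sum_i|x_i|$, and $e_i$ is the $i$-th unit vector. The spectral radius of a finite matrix $A$ is $\spr(A)$. The \emph{weight} of a path is the product of the matrix entries along it, and the weight of a set of paths is the sum of their weights. A function $h$ is \emph{harmonic} for $P$ if $Ph=h$. If phases are omitted from an inequality, it holds for all phases. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Nonnegative QBD matrix and its properties} \label{sec:matrix}

\subsection{Definitions}

For each $\alpha\subset D$, let $S_\alpha$ be a finite set of phases, nonempty except possibly for $\alpha=\emptyset$. The states are the pairs $y=(x,j)$ with $x\in\Z_+^d$ and $j\in S_{\supp x}$. Taking $S_\emptyset$ empty deletes the origin. A nonnegative matrix $P$ on these states is a \emph{$d$-dimensional QBD matrix} if its block $P(x,x')$ vanishes unless $x'-x\in\{-1,0,1\}^d$, and depends only on $x'-x$, $\supp x$ and $\supp x'$. We assume the following throughout this section.

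\begin{condition}
\begin{itemize}
\item[(a1)] For every $\alpha\subset D$, including $\alpha=\emptyset$, the principal submatrix of $P$ on $\{x_i\ge1\mbox{ for all }i\in\alpha\}$ is irreducible and aperiodic.
\end{itemize}
\end{condition}

Apart from aperiodicity, this is the irreducibility assumed in Section 3 of \cite{Ozawa}. The class of QBD matrices satisfying (a1) is closed under transposition, multiplication by a positive constant, and conjugation by a positive diagonal matrix with entries $e^{\langle\theta,x\rangle}v_{\supp x}(j)$.

Put $\rho=\cp(P)^{-1}\in(0,\infty)$. Recall that $P^n(y,y')^{1/n}\to\rho$, that $P^n(y,y)\le\rho^n$, and that $Ph\le\rho h$ for some $h>0$ \cite[Chapter 6]{Seneta}. Let $G_z=\sum_{n\ge0}z^nP^n$. The following elementary lemma is proved in Appendix \ref{app:basic}.

\begin{lemma} \label{le:basic}
Let $\rho=1$.
\begin{itemize}
\item[(i)] Any two states with $\max_i|x_i-x_i'|\le1$ are joined by a path of length at most $C$ and weight at least $c$, on which the $i$-th coordinate is at least $\min(x_i,x'_i)$ for every $i$.
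\item[(ii)] $P^{n+1}(y,y')/P^n(y,y')\to1$.
\item[(iii)] $G_z(y,y')$ extends analytically across each point $z\ne1$ of the unit circle.
\end{itemize}
\end{lemma}

We use standard facts about an irreducible translation invariant kernel on $\Z^m\times S$, where $m\le2$ and $S$ is finite. In the interior of the domain of its matrix moment generating function, the Perron root is analytic and its logarithm has a positive definite Hessian. \emph{Tilting at $\theta$} means conjugating by $e^{\langle\theta,x\rangle}v_\theta(j)$, with $v_\theta$ the right Perron vector, and dividing by the Perron root. The result is a Markov chain whose mean drift is the gradient of that logarithm. If the drift is zero, the chain is recurrent and obeys the functional central limit theorem, and $X_n+\psi(J_n)$ is a martingale for some function $\psi$.

From now on in this section, $d=2$. The interior blocks $A_l$, $l\in\{-1,0,1\}^2$, define the \emph{free kernel} on $\Z^2\times S_D$. Put
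\[
\chi(\theta)=\spr\Big(\sum_l e^{\langle\theta,l\rangle}A_l\Big),\qquad \gamma=\min_{\theta\in\R^2}\chi(\theta).
\]
The minimum exists because irreducibility gives $\chi(\theta)\to\infty$ as $|\theta|\to\infty$. The $n$-step return weight of the free kernel equals $P^n(y,y)\le\rho^n$ for $y$ far from the axes. The tilt at the minimizer is recurrent, so $\gamma\le\rho$.

Let $P^{(1)}$ be the \emph{half-plane kernel} on the levels $\Z\times\Z_+$, obtained by treating $x_1$ as always positive. Define $P^{(2)}$ symmetrically. Statements made for the first axis also hold for the second.

\subsection{The case $\rho>\gamma$}

In this subsection, we normalize so that $\rho=1>\gamma$. Then $\Gamma=\{\theta;\chi(\theta)<1\}$ is a nonempty bounded open convex set with a smooth boundary. Let $(l_i,r_i)$ be its projection on the $i$-th coordinate. For $a\in(l_1,r_1)$, let $b^-(a)<b^+(a)$ be the roots of $\chi(a,b)=1$.

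Give a path of length $n$ the additional factor $z^n$. For $\theta\in\Gamma$ and small $\eps>0$, uniformly in $|z|\le1+\eps$,
\begin{equation}
\mbox{the free paths from $x$ to $x'$ have total absolute weight at most }Ce^{\langle\theta,x-x'\rangle}. \label{eq:free}
\end{equation}
An \emph{excursion} is a path of positive length whose endpoints, and no other states, lie on the boundary. Let $T_z$ be the matrix of excursion weights of $P$ on $\partial=\{x_1x_2=0\}$. Let $t_1(k;z)$ be the block of excursion weights of $P^{(1)}$ from $(0,0)$ to $(k,0)$. For $a\in(l_1,r_1)$, small $\eps>0$ and $|z|\le1+\eps$, we have
\begin{align}
&|t_1(k;z)|\,e^{ak}\le Ce^{-4\eps|k|}, &&k\in\Z, \label{eq:t}\\
&|T_z(ke_1,k'e_1)-t_1(k'-k;z)|\,e^{a(k'-k)}\le Ce^{-4\eps(k+k')}, &&k,k'\ge1. \label{eq:Tt}
\end{align}
To see this, choose $b$ and $\eps$ such that $\theta=(a-4\eps,b+\eps)$ and $\theta'=(a+4\eps,b-\eps)$ lie in $\Gamma$. Then (\ref{eq:t}) follows from (\ref{eq:free}). The difference in (\ref{eq:Tt}) comes from the half-plane excursions that visit a level $(0,u)$ with $u\ge1$. Their weight is at most $C\sum_ue^{\theta_1k-\theta_2u}e^{\theta_2'u-\theta_1'k'}$, which gives (\ref{eq:Tt}).

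Define
\[
\hat t_i(a,z)=\sum_ke^{ak}t_i(k;z),\qquad m_i(a)=\spr(\hat t_i(a,1)),\qquad a\in(l_i,r_i).
\]
By (a1), the kernel $t_i=t_i(\cdot;1)$ on $\Z\times S_{\{i\}}$ is irreducible. Hence $m_i''>0$.

\begin{lemma} \label{le:min}
The function $m_i$ attains its minimum in $(l_i,r_i)$, and the minimum is at most $1$.
\end{lemma}
\begin{proof}
Let $i=1$. Let $N_k$ be the block of weights of free paths from $(0,1)$ to $(k,1)$ within $\{x_2\ge1\}$, and put $N(a)=\sum_ke^{ak}N_k$. Then
\[
\hat t_1(a,1)=B_0(a)+B_+(a)N(a)B_-(a),
\]
where $B_0,B_+,B_-$ describe single steps along, from and to the axis. They are Laurent polynomials in $e^a$ with nonnegative coefficients, and $B_\pm\ne O$.

The matrices $N(a)$ and $\mathsf G(a)=N(a)\sum_ke^{ak}A_{(k,-1)}$ are the N-matrix and G-matrix of an irreducible block tri-diagonal matrix with finite blocks. We use two known properties (see \cite[Section 2]{Ozawa} and \cite{Kijima}). First, $N(a)$ is finite whenever $\min_b\chi(a,b)\le1$, in particular at $a=r_1$. Second, $\spr(\mathsf G(a))=e^{b^-(a)}$.

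Suppose $\sum_{k>0}ke^{r_1k}N_k$ were finite. Then the logarithms of the nonzero entries of $\mathsf G(a)$ would be Lipschitz on a left neighborhood of $r_1$, and so would $b^-(a)$. This is impossible, because the boundary of $\Gamma$ has a vertical tangent at $r_1$. Thus one entry of the sum diverges, and by Lemma \ref{le:basic}(i) every entry does.

Consequently, some entry of $\partial_a\hat t_1(a,1)$ tends to $+\infty$ as $a\uparrow r_1$. All entries are bounded below, by convexity. The normalized Perron vectors converge to the positive Perron vectors of $\hat t_1(r_1,1)$. Hence $m_1'(a)\to+\infty$. In the same way, $m_1'(a)\to-\infty$ as $a\downarrow l_1$, so the minimum $m$ is attained.

For $0<z<1$, we have $\sum_nt_1(\cdot;z)^n(y,y)\le(1-z)^{-1}$, because every $n$-step return weight of $P^{(1)}$ is at most $1$. The terms of this series are supermultiplicative, so none exceeds $1$. Letting $z\uparrow1$ gives $t_1^n(y,y)\le1$. The tilt at the minimizer is recurrent, so $\sum_nm^{-n}t_1^n(y,y)=\infty$. Therefore $m\le1$.
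\end{proof}

We call the $i$-th axis \emph{critical} if $\min m_i=1$. Let $\underline a_i\le\bar a_i$ be the endpoints of the nonempty interval $\{a\in(l_i,r_i);m_i(a)\le1\}$. Let $G^{(i)}(y,y')$ be the weight of the paths of $P$ from $y$ to $y'$ within $\{x_i\ge1\}$.

\begin{lemma} \label{le:axis}
Let $a\in(l_i,r_i)$ and $m_i(a)=1$. If $m_i'(a)\le0$, then $G^{(i)}(ke_i,e_i)\ge ce^{ak}$ for all $k\ge1$. If $m_i'(a)\ge0$, then $G^{(i)}(e_i,ke_i)\ge ce^{-ak}$ for all $k\ge1$.
\end{lemma}
\begin{proof}
The second statement is the first one for the transposed matrix. For the first, tilt $t_i$ at $a$. This gives a chain with nonpositive drift. Kill it when one of its excursions visits $\{x_i\le0\}$, and put
\[
f(k,j)=1+e^{-\eps k}v_{a-\eps}(j)/v_a(j).
\]
Without killing, the second term is an eigenfunction with eigenvalue $m_i(a-\eps)>1$. By (\ref{eq:t}) and (\ref{eq:Tt}), killing lowers the one-step expectation of $f$ by $O(e^{-4\eps k})$. Hence, for some $K$, $f$ is a bounded submartingale for the killed chain as long as the level exceeds $K$. Almost surely, the chain is killed or enters $[1,K]$. So it enters $[1,K]$ alive with probability at least $1/\sup_{k\ge1}f$. Undoing the tilt and applying (a1) completes the proof.
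\end{proof}

The next lemma is the key step. It shows that passages from one axis to the other are never critical at the convergence parameter.

\begin{lemma} \label{le:cross}
There exist $a_i\in(l_i,r_i)$, $i=1,2$, and $\theta,\theta'\in\Gamma$ such that
\[
\theta_1<a_1<\theta_1',\qquad\theta_2'<a_2<\theta_2,
\]
where $a_i$ is the minimizer of $m_i$ if the $i$-th axis is critical, and $m_i(a_i)<1$ otherwise.
\end{lemma}
\begin{proof}
We first show that some $\theta\in\Gamma$ satisfies $\theta_1<\bar a_1$ and $\theta_2>\underline a_2$. Suppose not. The set $\Gamma$ has points with $\theta_2>\underline a_2$ and points with $\theta_1<\bar a_1$. It follows that $\bar a_1<r_1$ and $\underline a_2>l_2$. Thus $m_1(\bar a_1)=m_2(\underline a_2)=1$ and $m_1'(\bar a_1)\ge0\ge m_2'(\underline a_2)$.

Moreover, $b^+(a)\le\underline a_2<\sup b^+$ for $a\le\bar a_1$, so the concave function $b^+$ has a positive derivative at $\bar a_1$. The free kernel tilted at $(\bar a_1,b^+(\bar a_1))$ therefore has negative drift in $x_1$ and positive drift in $x_2$. From any level $(k,1)$ with $k\ge1$, it reaches $\{x_1=1\}$ within $\{x_2\ge1\}$ with probability at least $c$. Add one step from the first axis at the beginning, and a bounded path to the second axis at the end. Since $b^+(\bar a_1)\le\underline a_2$, we obtain
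\[
\sum_{k'\ge1}\sum_{j,j'}e^{-\bar a_1k}\,T_1((ke_1,j),(k'e_2,j'))\,e^{\underline a_2k'}\ge c,\qquad k\ge2.
\]
By Lemma \ref{le:axis},
\begin{equation}
\sum_{k,k'\ge1}G^{(1)}(e_1,ke_1)\,T_1(ke_1,k'e_2)\,G^{(2)}(k'e_2,e_2)=\infty. \label{eq:div}
\end{equation}
Take $h>0$ with $Ph\le h$, and consider the irreducible substochastic chain $P(y,y')h(y')/h(y)$. Up to a constant factor, an entry of (\ref{eq:div}) is at most the expected number of visits of this chain to a fixed state of level $e_2$, between its first visit to $\{x_1=0\}$ and its next visit to $\{x_2=0\}$. By irreducibility, this number is finite, a contradiction.

By symmetry, some $\theta'\in\Gamma$ satisfies $\theta_1'>\underline a_1$ and $\theta_2'<\bar a_2$. Let $I_i$ consist of the minimizer of $m_i$ if the axis is critical, and let $I_i=\{m_i<1\}$ otherwise. Let $U$ be the set of $a\in I_1\times I_2$ for which a point $\theta$ as in the statement exists, and define $U'$ likewise for $\theta'$. These sets are relatively open, and we have shown that they are nonempty. They cover $I_1\times I_2$, because the line $\{\theta_1=a_1\}$ meets the open set $\Gamma$. Since $I_1\times I_2$ is connected, they intersect.
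\end{proof}

\begin{proposition} \label{pr:local}
If $\rho=1>\gamma$, then $P^n(y,y')\sim C(y,y')n^{-\kappa}$ with $C(y,y')>0$. Here $\kappa=0$, $1/2$ or $3/2$ according as $P$ is $1$-positive recurrent, $1$-null recurrent or $1$-transient.
\end{proposition}
\begin{proof}
We show that $G_z(y,y')$ is meromorphic in $\zeta=\sqrt{1-z}$ at $\zeta=0$.

\textit{Step 1: splitting the excursion matrix.}
Take $a=(a_1,a_2)$ from Lemma \ref{le:cross}, and put $\tilde T_z(x,x')=T_z(x,x')e^{\langle a,x'-x\rangle}$ and $\tilde t_i(k;z)=t_i(k;z)e^{a_ik}$. Write $\tilde T_z=T^0_z+E_z$, where $T^0_z(ke_i,k'e_i)=\tilde t_i(k'-k;z)$ for $k,k'\ge1$ and the other blocks of $T_z^0$ vanish. For small $\eps>0$,
\begin{equation}
|E_z(x,x')|\le Ce^{-4\eps(|x|+|x'|)},\qquad|z|\le1+\eps. \label{eq:E}
\end{equation}
Within one axis, this is (\ref{eq:Tt}). Between the axes, it is (\ref{eq:free}) at the points $\theta,\theta'$ of Lemma \ref{le:cross}. For the origin, it follows from (\ref{eq:free}) and $a_i\in(l_i,r_i)$.

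\textit{Step 2: the Green function of one axis.}
For $|z|<1$, the Green function of $\tilde t_i$ on the whole line is
\[
g_i(k)=\frac1{2\pi\mathrm i}\int_{-\mathrm i\pi}^{\mathrm i\pi}e^{-wk}\big(I-\hat t_i(a_i+w,z)\big)^{-1}dw.
\]
If the axis is not critical, this is analytic in $z$ near $1$ and bounded in $k$.

Suppose the axis is critical. At $z=1$, the inverse exists at every point $w\ne0$ of the contour. Otherwise, the recurrent chain obtained by tilting at $a_i$ would have a nonconstant bounded harmonic function of the form $e^{wk}v(j)$.
Near $(w,z)=(0,1)$, the inverse is $\Pi/(1-m)$ plus an analytic term, where $m(w,z)$ and $\Pi(w,z)$ continue the Perron root and its projection. At $(0,1)$, we have $m_w=0$, $m_{ww}>0$ and $m_z>0$. So $m(w,1-\zeta^2)=1$ has exactly two small roots $w_\pm=\pm c\zeta+O(\zeta^2)$, both analytic in $\zeta$.

Deform the contour around $0$ into a fixed semicircle on the right, of sufficiently small radius less than $\eps$. For small $\zeta>0$, this gives
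\[
g_i(k)=e^{-w_+k}\,\frac{\Pi(w_+,z)}{m_w(w_+,z)}+\mbox{(an integral that is analytic in $z$ near $1$)}.
\]
Thus $\zeta g_i(k)$ is analytic in a disc $|\zeta|<\delta$ and is bounded there by $Ce^{\eps|k|}$. Its value at $\zeta=0$ does not depend on $k$.

\textit{Step 3: joining the axes.}
Let $\cB_s$ be the Banach space of functions on $\partial$ with norm $\sup|f(x,j)|e^{s|x|}$. For $f\in\cB_{2\eps}$, put
\[
F_i(k)=\sum_{k'\ge1}g_i(k'-k)f(k'e_i),\qquad k\in\Z.
\]
Define $gf\in\cB_{-\eps}$ by $gf(ke_i)=F_i(k)$ for $k\ge1$, and $gf=f$ at the origin. For $|z|<1$, we have $(I-\tilde T_z)g=I-K$, where
\[
Kf(ke_i)=E_zgf(ke_i)-\sum_{k'\le0}\tilde t_i(k'-k;z)F_i(k'),\qquad Kf(0)=E_zgf(0).
\]
By (\ref{eq:t}), (\ref{eq:E}) and Step 2, $K$ maps $\cB_{2\eps}$ boundedly into $\cB_{4\eps}$. Hence it is compact on $\cB_{2\eps}$. As a function of $\zeta$, it is analytic on the connected open set
\[
\{\operatorname{Re}\zeta>0,\ |1-\zeta^2|<1\}\cup\{|\zeta|<\delta\},
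\]
except for a possible simple pole at $0$ with a residue of finite rank. Also, $K=0$ when $z=0$. The meromorphic Fredholm theorem \cite[Theorem XIII.13]{RS} now says that $(I-K)^{-1}$ is meromorphic on this set.

For small $|z|$, the norm of $\tilde T_z$ on $\cB_{-\eps}$ is less than $1$, so $g(I-K)^{-1}=\sum_n\tilde T_z^n$. Up to the conjugation, this sum is $G_z$ restricted to $\partial$. This proves the meromorphic continuation for $y,y'\in\partial$.
For other states, cut each path at its first and last visits to $\partial$. By (\ref{eq:free}), the first and last pieces give vectors in $\cB_{4\eps}$ after conjugation. These vectors, and the weight of the paths that avoid $\partial$, are analytic in $z$ near $1$. So the continuation holds for all $y,y'$. If neither axis is critical, the same argument shows that $G_z(y,y')$ is meromorphic in $z$ at $1$.

\textit{Step 4: coefficients.}
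Since $P^n(y,y')$ is bounded in $n$, the expansion has the form $G_z(y,y')=\sum_{p\ge-2}c_p\zeta^p$. Lemma \ref{le:basic}(iii) allows us to apply singularity analysis \cite[Chapter VI]{FS}, which gives
\[
P^n(y,y')=c_{-2}+c_{-1}(\pi n)^{-1/2}+O(n^{-3/2}).
\]
This settles both recurrent cases. In the transient case, $c_{-2}=c_{-1}=0$ and
\[
P^n(y,y')=-\frac{c_1}{2\sqrt\pi}\,n^{-3/2}+O(n^{-5/2}).
\]
By Pringsheim's theorem, $z=1$ is a singularity, so some axis is critical. Both bounds of Lemma \ref{le:axis} hold on that axis with the same $a$. Hence
\[
\sum_n(n+1)P^n(y,y')=\sum_{y''}G_1(y,y'')G_1(y'',y')=\infty.
\]
The derivative of $G_z(y,y')$ is therefore unbounded as $z\uparrow1$, and so $c_1\ne0$.
\end{proof}

\subsection{The case $\rho=\gamma$}

No finite list of exponents is possible in this case. It includes walks killed outside the quadrant, whose exponent varies continuously with the covariance \cite{DW}. We prove uniqueness of the positive harmonic function instead.

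After scaling and conjugation, we may assume that $\rho=\gamma=1$ and that the free kernel is stochastic with zero drift. Let $\psi=(\psi_1,\psi_2)$ be such that $X_n+\psi(J_n)$ is a martingale for it, and put $\psi=0$ on boundary phases. We begin with a classical criterion.

\begin{lemma} \label{le:liouville}
Consider an infinite irreducible nonnegative matrix with finitely many nonzero entries in each row. Let finite sets $F_n$ increase to the state space, and let finite sets $\partial F_n$ contain all states outside $F_n$ that can be reached from $F_n$ in one step. Suppose that any two positive harmonic functions satisfy $\max_{\partial F_n}h/g\le C\min_{\partial F_n}h/g$, with $C$ independent of $n$. Then any two are proportional.
\end{lemma}
\begin{proof}
The function $h'=h-(\inf h/g)g$ is nonnegative and harmonic, hence zero or positive. Suppose it is positive. The maximum principle for the $g$-transformed chain gives $\min_{\partial F_n}h'/g\le\min_{F_n}h'/g\to0$. Then $\max_{F_n}h'/g\le\max_{\partial F_n}h'/g\to0$, a contradiction.
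\end{proof}

\begin{lemma} \label{le:harnack}
Let $h>0$ be harmonic for $P$ or for $P^{(1)}$, and let $R$ be the distance of $x$ from the corresponding boundary. If $|x-x'|\le\max(2,R/10)$, then $h(x,j)\le Ch(x',j')$, where $C$ depends only on $P$.
\end{lemma}
\begin{proof}
For bounded $R$, this follows from Lemma \ref{le:basic}(i). Let $R$ be large. By the strong maximum principle, there is a path from $(x,j)$ to distance at least $R/2$ from $x$, along which $h\ge h(x,j)$. Start the free chain at $(x',j')$. By the functional central limit theorem, with probability at least $c$ its interpolated trajectory encircles $x$ before reaching distance $2R/5$ from $x$. It then crosses the interpolated path, and so comes within a bounded distance of one of its states. There $h\ge c\,h(x,j)$, by Lemma \ref{le:basic}(i). Optional stopping gives the result.
\end{proof}

\begin{lemma} \label{le:profile}
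Suppose $P$ has a positive harmonic function. Then $P^{(1)}$ has a positive harmonic function $\varphi$ that does not depend on $x_1$. Moreover, there is $\Lambda\ge1$ with the following property. For every integer $L\ge1$, the $\varphi$-transformed chain, started below height $x_2=L$, reaches that height before moving horizontally by more than $\Lambda L$, with probability at least $2/3$.
\end{lemma}
\begin{proof}
The positive harmonic functions of $P^{(1)}$, normalized at a fixed state, form a convex set. By Lemma \ref{le:basic}(i), it is compact for pointwise convergence. It is nonempty, as it contains the limit points of normalized translates of a positive harmonic function of $P$. By the Schauder--Tychonoff theorem, the normalized shift by $e_1$ has a fixed point, which has the form $e^{ax_1}\varphi(x_2,j)$. Lemma \ref{le:harnack}, applied at large heights, forces $a=0$.

We next show that, as the height $u$ tends to infinity,
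\begin{equation}
\varphi(u,j)=b_1(u+\psi_2(j))+b_0+O(e^{-cu}),\quad\mbox{where }b_1>0,\mbox{ or }b_1=0<b_0. \label{eq:profile}
\end{equation}
On $\{u\ge2\}$, $\varphi$ is harmonic for the vertical component of the free chain. The G-matrix $\mathsf G$ of that component is stochastic, by recurrence, and has a positive column, by (a1). So $\mathsf G^u$ converges geometrically to a matrix with equal rows. The functions
\[
\varphi(u)-\mathsf G^{u-1}\varphi(1)\quad\mbox{and}\quad V(u)=u+\psi_2-\mathsf G^{u-1}(1+\psi_2)
\]
vanish at $u=1$ and are harmonic on $\{u\ge2\}$. The first is nonnegative by Fatou's lemma. The second tends to infinity, so it is positive on $\{u\ge2\}$ by the maximum principle. By Lemma \ref{le:basic}(i), the values of such a positive function at one height are comparable. Lemma \ref{le:liouville} therefore shows that the first function is a multiple of $V$. This proves (\ref{eq:profile}).

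Let $1\le u<L$. By optional stopping of a translate of $V$, the free chain goes from height $u+1$ to $L$ before $u$ with probability at least $c/L$. For the $\varphi$-chain, this probability is at least $c/u$ if $b_1>0$, and at least $c/L$ if $b_1=0$. Together with Lemma \ref{le:basic}(i), this bounds the expected number of visits to each height $u\ge0$, before height $L$ is reached, by $C(1+u)$ and $CL$, respectively.

By (\ref{eq:profile}), the one-step drift of $x_1+\psi_1(j)$ under the $\varphi$-chain is $O(1/(1+u))$ in the first case and $O(e^{-cu})$ in the second. In both cases, the expected sum of the absolute drifts is $O(L)$, and the expected number of steps is $O(L^2)$. By Doob's inequality, the expected maximal horizontal displacement is $O(L)$. Markov's inequality completes the proof.
\end{proof}

The following proof uses the Carleson iteration of \cite{CFMS}. Boundary Harnack inequalities were used for walks killed outside an orthant in \cite{BMS}. Lemma \ref{le:profile} lets us treat arbitrary boundary blocks.

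\begin{proposition} \label{pr:unique}
If $\rho=\gamma=1$, any two positive harmonic functions of $P$ are proportional.
\end{proposition}
\begin{proof}
Let $h>0$ be harmonic and let $R$ be a large integer. On the box $B=\{R/2\le x_1\le2R,\ x_2\le R\}$, the function $f=h/\varphi$ is harmonic for the $\varphi$-chain. Normalize it to equal $1$ at a state of level $(R,R)$. Apply Lemma \ref{le:harnack} to $h$ and $\varphi$ along chains of $O(1+\log(2R/(1+x_2)))$ states. This gives
\begin{equation}
c\Big(\frac{1+x_2}R\Big)^{p}\le f\le C\Big(\frac R{1+x_2}\Big)^{p}\quad\mbox{on }B, \label{eq:chain}
\end{equation}
with $c,C,p$ independent of $h$ and $R$. We claim that $c\le f\le C$ on the side $\{x_1=R,\ x_2\le R\}$. For the lower bound, use (\ref{eq:chain}) at heights at least $L=\lfloor R/(4\Lambda)\rfloor$, and Lemma \ref{le:profile} below that height.

For the upper bound, put $L_M=C'RM^{-1/p}$, where $C'$ is chosen so that $f\le M/2$ on $B\cap\{1+x_2\ge L_M\}$. Choose $M_0$, independent of $R$, with $3\Lambda\sum_{n\ge0}L_{2^nM_0}\le R/4$.

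Suppose that $f(y)\ge M\ge M_0$ at a state $y\in B$ with $|x_1-R|\le R/4$. Then $1+x_2<L_M$. Run the $\varphi$-chain from $y$ until it reaches height $\lceil L_M\rceil$ or moves horizontally by more than $\Lambda\lceil L_M\rceil$. With probability at least $2/3$, it stops where $f\le M/2$. Since $\frac23\cdot\frac M2+\frac13\cdot2M=M$, optional stopping gives a state $y'\in B$ with $f(y')\ge2M$, at horizontal distance at most $3\Lambda L_M$ from $y$.

If $f\ge M_0$ somewhere on the side, the choice of $M_0$ lets us repeat this step indefinitely. Then $f$ is unbounded on the finite set $B$, which is absurd. This proves the claim.

It follows that, for two positive harmonic functions, $h/g$ is comparable on this side to its value at $(R,R)$. The same holds on $\{x_2=R,\ x_1\le R\}$. Lemma \ref{le:liouville} now applies.
\end{proof}

Combining the two cases, we obtain the main result of this section.

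\begin{theorem} \label{th:srlp}
Every two-dimensional QBD matrix satisfying (a1) has the strong ratio limit property (\ref{eq:srlp}). Moreover, the following statements hold.
\begin{itemize}
\item[(i)] If $\rho>\gamma$, then $P^n(y,y')\sim C(y,y')\rho^nn^{-\kappa}$ with $C(y,y')>0$. Here $\kappa=0$, $1/2$ or $3/2$ according as $P$ is $\rho^{-1}$-positive recurrent, $\rho^{-1}$-null recurrent or $\rho^{-1}$-transient.
\item[(ii)] If $\rho=\gamma$, the equations $Ph=\rho h$ and $\mu P=\rho\mu$ have unique positive solutions with $h(o)=\mu(o)=1$, and $H(y,y')=h(y)\mu(y')$.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume $\rho=1$. Statement (i) is Proposition \ref{pr:local}, and it implies (\ref{eq:srlp}). Let $\gamma=1$. By irreducibility and Lemma \ref{le:basic}(ii), each ratio $P^n(y,y')/P^n(o,o)$ is eventually bounded away from $0$ and $\infty$. Rows and columns of $P$ have finite support, so every pointwise limit point $H$ satisfies $PH=H=HP$ and $H(o,o)=1$. Proposition \ref{pr:unique}, applied to $P$ and its transpose, shows that $H(y,y')=h(y)\mu(y')$. The limit point is thus unique.
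\end{proof}

\section{Multi-dimensional QBD process} \label{sec:process}

\subsection{Model description and Yaglom limits in dimension two}

Let $\{Y_n\}$ be a killed Markov chain whose transition matrix $P$ is a substochastic QBD matrix, and let $\tau$ be its lifetime. We add the following condition.

\begin{condition}
\begin{itemize}
\item[(a2)] All but finitely many rows of $P$ sum to $1$, and $\mathbb E_ye^{\eps\tau}<\infty$ for some $\eps>0$ and all $y$.
\end{itemize}
\end{condition}

The moment condition is natural, because $\tau$ is geometric under any quasi-stationary distribution. It implies $\rho<1$. Let $q(y)=1-\sum_{y'}P(y,y')$. Then $\PP_y(\tau=n+1)=P^nq(y)$ is a finite sum. Under (a1) and (a2), Lemma \ref{le:basic}(ii) therefore gives, in every dimension,
\begin{equation}
\frac{\PP_y(\tau=n+m)}{\PP_y(\tau>n)}\to(1-\rho)\rho^{m-1}\quad\mbox{as }n\to\infty,\qquad m\ge1. \label{eq:hazard}
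\end{equation}

\begin{theorem} \label{th:yaglom}
Let $d=2$, and assume (a1) and (a2). For every state $y$, the limit (\ref{eq:yaglom}) exists in total variation and satisfies $\nu_yP=\rho\nu_y$. If $\rho=\gamma$, it does not depend on $y$. If $\rho>\gamma$, then $\PP_y(\tau>n)\sim C(y)\rho^nn^{-\kappa}$, with $C(y)>0$ and $\kappa$ as in Theorem \ref{th:srlp}.
\end{theorem}
\begin{proof}
By (\ref{eq:srlp}) and (\ref{eq:hazard}), the conditional laws converge pointwise to
\[
\nu_y(y')=(1-\rho)H(y,y')/Hq(y).
\]
This measure has mass at most $1$ and satisfies $\nu_yP=\rho\nu_y$. Summing that equation shows that its mass is $\nu_yq/(1-\rho)=1$. Scheff\'e's lemma gives convergence in total variation. The other statements follow from Theorem \ref{th:srlp} and (\ref{eq:hazard}).
\end{proof}

\begin{remark}
The limit also exists for a continuous-time two-dimensional QBD process whose uniformization satisfies (a1) and (a2). Its conditional law at time $t$ is a mixture of the laws in (\ref{eq:yaglom}), and the mixing distribution of $n$ escapes to infinity as $t\to\infty$.
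\end{remark}

\subsection{A process in dimension four or more}

Let $d\ge4$. We construct a walk whose long busy periods have the following shape. The fourth queue grows to a height proportional to the duration $n$. Its contents then circulate through the first three queues, shrinking by a fixed factor at each transfer. The position shortly before the end thus depends periodically on $\log n$. Trajectories that spiral along the faces of an orthant are familiar from \cite{FMM,LH}.

There is one phase, and the origin is deleted. Introduce the arrows $4\to1$, $1\to2$, $2\to3$ and $3\to1$, and let $\eta>0$ be small. We first define weights $M(x,x')$ for $x\ne0$. Put $\alpha=\supp x$. Each of the steps $0$, $e_i$ ($i\in D$) and $-e_i$ ($i\in\alpha$) has weight $\eta$. To these we add the following \emph{main steps}.
\begin{center}
\begin{tabular}{lll}
support $\alpha$ & weight $p_\alpha$ & weight $q_\alpha$\\ \hline
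$\{i,j\}$ with $i\to j$ & $-e_i$ & $e_j-e_i$\\
$\{4\}$ & $-e_4$ & $e_4$\\
$\{i\}$ with $i\le3$ & $-e_i$ & none\\
all others & shared equally by $-e_i$, $i\in\alpha$ & the step $0$
\end{tabular}
\end{center}
The numbers $p_\alpha$ and $q_\alpha$ are determined by linear equations. For every $\alpha$, we require
\begin{equation}
\sum_{x'}M(x,x')\,\eta^{|x'|-|x|}=\frac1{3\eta}. \label{eq:stoch}
\end{equation}
In the first and last lines of the table, we also require $\sum_{x'}M(x,x')=1$.

For $\alpha=\{4\}$, consider the \emph{axis model}, in which $x_4\in\Z$ is treated as always positive. Off the axis, it is a Markov chain that has already been defined. Let $R_i$ be its probability of reaching the axis from $e_4+e_i$. We require
\begin{equation}
p_{\{4\}}+q_{\{4\}}+3\eta+\eta\sum_{i\ne4}R_i=1. \label{eq:tune}
\end{equation}
This says that the excursions of the axis model from the axis, including single steps along it, have total weight $1$.

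For small $\eta$, these equations give $p_\alpha=1/3+O(\eta)$ and $q_\alpha=2/3+O(\eta)$. Define
\begin{equation}
P(x,x')=3\eta\,M(x,x')\,\eta^{|x'|-|x|}. \label{eq:P}
\end{equation}
By (\ref{eq:stoch}), these are the transition probabilities of a reflecting random walk. Let $\tau$ be its hitting time of the origin. The steps of weight $\eta$ give (a1) on $\Z_+^d\setminus\{0\}$. At every step, $|Y_n|$ decreases with probability $1-O(\eta)$, so (a2) holds.

\subsection{Weights of paths}

Let $Z=\{ke_4;k\ge0\}$. Off $Z$, the matrix $M$ is substochastic, and it loses mass only on the first three axes. Let $\xi$ be the corresponding killed chain, stopped on $Z$. At each step, $|\xi|$ decreases with probability at least $1/4$ and increases with probability at most $d\eta$. Hence
\begin{equation}
\mbox{from $x$, the chain $\xi$ makes more than $C|x|+n$ steps with probability at most }Ce^{-cn}. \label{eq:drain}
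\end{equation}
For an arrow $i\to j$, call $x$ a \emph{midpoint of type $i$} if $\supp x=\{i,j\}$ and $|x_i-x_j|\le|x|^{2/3}$.

In the next lemma, all constants are independent of small $\eta$, and $\omega(r)$ stands for a bound $Ce^{-r^c}$. The proof is in Appendix \ref{app:passage}.

\begin{lemma} \label{le:passage}
There are $\lambda=2/3+O(\eta)$ and $s=1/3+O(\eta)$ such that, with $\lambda_0=2\lambda/(1+\lambda)$, the following statements hold.
\begin{itemize}
\item[(i)] Start $\xi$ at a midpoint of type $i$ and norm $r$, and let $i\to j$. Call the passage \emph{regular} if $\xi$ first visits a midpoint of type $j$ at time $(1-\lambda)r/s+O(r^{2/3})$, and that midpoint has norm $\lambda r+O(r^{2/3})$. A regular passage has probability between $c\eta-\omega(r)$ and $C\eta+\omega(r)$. The probability of reaching $Z$ without a regular passage is at most $\omega(r)$.
\item[(ii)] Start $\xi$ at $ke_4+e_i$ with $i\ne4$. Call the passage \emph{regular} if $\xi$ first visits a midpoint of type $4$ at time $(1-\lambda_0)k/s+O(k^{2/3})$, and that midpoint has norm $\lambda_0k+O(k^{2/3})$. Outside an event of probability $\omega(k)$, either the passage is regular or $\xi$ reaches $Z$ within $k^{1/2}$ steps. If $i=1$, a regular passage has probability at least $1/2-\omega(k)$.
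\end{itemize}
\end{lemma}

Consider a path from $ke_4$, $k\ge1$, to its next visit to $Z$. Call it a \emph{short excursion} if $x_4\ge1$ throughout, and a \emph{loop of size $k$} otherwise. A \emph{run} is a possibly empty sequence of short excursions. A path to the origin consists of an initial piece up to its first visit to $Z$, followed by runs and loops in alternation.

Short excursions are also excursions of the axis model. By (\ref{eq:tune}), the weights of the latter form a probability distribution. Lemma \ref{le:passage}(ii), with $k=3n$, shows that those of duration $n\ge2$ have weight at most $\eta\,\omega(n)$. So all moments of the duration are bounded uniformly in $\eta$, and the mean gain in height is $1/3+O(\eta)$. In particular, the runs between two given heights have weight at most $C$, uniformly in $\eta$. Let $\beta_0$ be the mean duration divided by the mean gain, and put
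\[
\beta=\beta_0+1/s,\qquad b=\log\eta/\log\lambda.
\]
All paths below are stopped at the origin. Let $h(x)$ be the $M$-weight of the paths from $x$ to the origin, with $h(0)=1$.

\begin{lemma} \label{le:weights}
If $\eta$ is small enough, then $b\ge4$ and the following statements hold, with constants that may depend on $\eta$.
\begin{itemize}
\item[(i)] The loops of size $k$ have weight at most $Ck^{-0.9b}$.
\item[(ii)] The paths from $x$ to $ke_4$ have weight at most $C$, and $h\le C$. The paths from $x$ to the origin with more than $N$ loops have weight at most $C2^{-N}$.
\item[(iii)] At every midpoint, $h(x)\ge c|x|^{-1.1b}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $u(x)$ be the probability that $\xi$ reaches $Z$. At a midpoint of norm $r$, Lemma \ref{le:passage}(i) gives
\[
u(x)\le C\eta\max u(x')+2\omega(r),
\]
where $x'$ ranges over the midpoints of norm $\lambda r+O(r^{2/3})$. If $C\eta\lambda^{-a}\le1/4$, induction on $r$ gives $u(x)\le C_ar^{-a}$, where $C_a$ depends only on $a$ and $d$. By Lemma \ref{le:passage}(ii), the loops of size $k$, other than the single step from $e_4$ to $0$, then have weight at most $C_a'\eta k^{-a}$. Since $\lambda^{-0.9b}=\eta^{-0.9}$, we may take $a=0.9b$ for small $\eta$. This proves (i).

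Now take $a=2$. From any height, a run followed by a loop that does not end at the origin has total weight at most $C\eta\sum_kk^{-2}$, with $C$ independent of $\eta$. This is at most $1/2$ for small $\eta$. Summing a geometric series gives (ii).

At midpoints of large norm, $h(x)\ge\frac12c\eta\min h(x')$ with $c$ independent of $\eta$. For small $\eta$, we have $\frac12c\eta\lambda^{-1.1b}=\frac12c\eta^{-0.1}\ge2$. Since $h>0$ everywhere, induction on the norm gives (iii).
\end{proof}

\subsection{Nonexistence of the Yaglom limit}

Fix such an $\eta$ and an initial state $x^0\ne0$. Let $\QQ$ be the law of the chain with transition probabilities $M(x,x')h(x')/h(x)$, started at $x^0$. It gives each path to the origin a probability proportional to its $M$-weight. Thus $\tau<\infty$ almost surely, and (\ref{eq:P}) gives
\begin{equation}
\QQ(\,\cdot\mid\tau=n)=\PP_{x^0}(\,\cdot\mid\tau=n). \label{eq:bridge}
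\end{equation}

We call the descent from a midpoint \emph{regular down to $L$} if the successive passages are regular until a midpoint of norm less than $L$ is reached. By Lemmas \ref{le:passage}(i) and \ref{le:weights}, for large $L$ and from any midpoint,
\begin{equation}
\QQ(\mbox{the descent is not regular down to }L)\le C\sum_{r\ge L}r^{1.1b}\omega(r). \label{eq:descent}
\end{equation}
Let $r_n$ and $t_n$, $n\ge0$, be the norms and times of the successive midpoints of a regular descent. The errors sum geometrically, so
\begin{equation}
r_n=\lambda^nr_0+O(r_n^{2/3}),\qquad t_{n'}-t_n=(r_n-r_{n'})/s+O(r_n^{2/3}),\quad n\le n'. \label{eq:spiral}
\end{equation}

Let $K$ be large. Let $\sigma$ be the first time at which the chain completes a regular passage, in the sense of Lemma \ref{le:passage}(ii), after leaving $Z$ at a height of at least $K^{0.9}$. Denote that height by $k$. For an interval $I$, let $\cA(I)$ be the event that $\sigma<\infty$, that $k\in I$, and that the time of this departure is within $K^{0.92}$ of $\beta_0k$. This event is determined at the stopping time $\sigma$.

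\begin{lemma} \label{le:oneloop}
As $K\to\infty$, the following statements hold.
\begin{itemize}
\item[(i)] $\QQ(\cA([K-K^{0.94},K+K^{0.94}]))\ge cK^{-1.1b}$.
\item[(ii)] Outside an event of $\QQ$-probability $o(K^{-1.1b})$, if $\beta K/2\le\tau\le2\beta K$, then $\cA(\R)$ occurs and $|\tau-\beta k|\le K^{0.93}$.
\end{itemize}
\end{lemma}
\begin{proof}
Call a quantity \emph{negligible} if it is $O(K^{-a})$ for every $a$. Call a run of $O(K)$ excursions \emph{bad} if one of them is longer than $K^{1/2}$, or if its duration differs from $\beta_0$ times its gain in height by more than $K^{2/3}$. Excursions of the axis model are independent and have all moments. So the bad runs from a given height have negligible weight.

(i) Follow a fixed path from $x^0$ to $e_4$. The mean gain is positive, so with probability at least $c$, an infinite sequence of excursions of the axis model never visits $\{x_4\le0\}$. Discarding bad runs, we find that runs of total weight at least $c$ first enter the given interval at the required time. Follow such a run by the step $e_1$ and a regular passage, and apply Lemma \ref{le:weights}(iii).

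(ii) Among the paths with $\tau\le2\beta K$, discard those that have
\begin{itemize}
\item more than $\log^2K$ loops, an initial piece longer than $K^{1/2}$, or a bad run;
\item a loop of size less than $K^{0.9}$ that lasts more than $K^{0.91}$ steps;
\item a loop of size at least $K^{0.9}$ whose first passage is not regular, whose descent is not regular down to $K^{0.8}$, or which lasts more than $K^{0.81}$ steps after that descent.
\end{itemize}
Lemma \ref{le:weights}(ii) controls the number of loops. Each exceptional piece in the list has negligible weight, by (\ref{eq:drain}) and Lemma \ref{le:passage}. It can start at only $O(K)$ heights, and the paths before and after it have bounded weight. So the discarded paths have negligible weight.

By Lemma \ref{le:weights}, the paths with two loops of size at least $K^{0.9}$ have weight at most
\[
C\Big(\sum_{k\ge K^{0.9}}k^{-0.9b}\Big)^2=O(K^{1.8-1.62b})=o(K^{-1.1b}).
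\]
Discard these as well. On a remaining path, every loop ends at height $O(K^{0.91})$. The loops of size less than $K^{0.9}$, together with the runs that precede them, therefore take $O(K^{0.91}\log^2K)$ steps in total. If $\tau\ge\beta K/2$, there is exactly one larger loop, of size $k$. It starts at time $\beta_0k+O(K^{0.91}\log^2K)$. By (\ref{eq:spiral}), it lasts $k/s+O(K^{0.81})$ steps. This proves (ii).
\end{proof}

\begin{theorem} \label{th:counter}
For every $d\ge4$ and sufficiently small $\eta$, the reflecting random walk (\ref{eq:P}), killed at the origin, satisfies (a1) and (a2). For every initial state $x^0$, there is a state $x$ such that $\PP_{x^0}(Y_n=x\mid\tau>n)$ does not converge. In particular, the strong ratio limit property fails.
\end{theorem}
\begin{proof}
Let $\cR$ be the event that the descent after $\sigma$ is regular down to $L$, and that the origin is reached within $L'$ further steps. By (\ref{eq:descent}), and because only finitely many states have norm less than $L$, we can fix $L$ and $L'$, independent of $K$, such that $\cR$ has conditional probability at least $0.99$ given the path up to $\sigma$.

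Put $I_p=[K-pK^{0.94},K+pK^{0.94}]$. For large $K$, some integer $1\le p\le K^{0.01}$ satisfies
\[
\QQ(\cA(I_{p+2}))\le2\,\QQ(\cA(I_p)).
\]
Otherwise, Lemma \ref{le:oneloop}(i) and repeated doubling would produce a probability greater than $1$. Let $W_K=\beta I_{p+1}$. By (\ref{eq:spiral}), $\cA(I_p)\cap\cR\subset\{\tau\in W_K\}$, and so
\[
\QQ(\tau\in W_K)\ge0.99\,\QQ(\cA(I_p)).
\]
By Lemma \ref{le:oneloop}(ii), the part of $\{\tau\in W_K\}$ outside $\cA(I_{p+2})\cap\cR$ has probability at most $0.02\,\QQ(\cA(I_p))+o(K^{-1.1b})$. Using Lemma \ref{le:oneloop}(i) again, we obtain, for large $K$,
\begin{equation}
\QQ\big(\cA(I_{p+2})\cap\cR\mid\tau\in W_K\big)\ge0.9. \label{eq:typical}
\end{equation}

Fix an integer $m$ much larger than $L$ and $L'$. Take $K=K_n=sm/(\lambda_0\lambda^n)$, and let $n\to\infty$. On the event in (\ref{eq:typical}), the descent starts with $r_0=\lambda_0K_n(1+o(1))$. By (\ref{eq:spiral}), for large $n$,
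\[
r_n=sm+O(m^{2/3}),\qquad\tau-t_n=m+O(m^{2/3}),
\]
with constants independent of $m$ and $n$. Thus $Y_{\tau-m}$ is within distance $O(m^{2/3})$ of $\frac12sm(e_1+e_2)$ if $n\equiv1\pmod3$, and of $\frac12sm(e_2+e_3)$ if $n\equiv2\pmod3$.

Let $B=\{x;x_1>x_3\}$. Then $\QQ(Y_{\tau-m}\in B\mid\tau\in W_{K_n})$ is eventually at least $0.9$ along the first subsequence and at most $0.1$ along the second. By (\ref{eq:bridge}), $\PP_{x^0}(Y_n\in B\mid\tau=n+m)$ does not converge.

Write $\nu_n(x)=\PP_{x^0}(Y_n=x\mid\tau>n)$. Then
\[
\PP_{x^0}(Y_n\in B\mid\tau=n+m)=\frac{\sum_{x\in B,\,|x|\le m}\nu_n(x)\PP_x(\tau=m)}{\PP_{x^0}(\tau=n+m)/\PP_{x^0}(\tau>n)}.
\]
By (\ref{eq:hazard}), the denominator has a positive limit. The numerator is a finite sum, so some $\nu_n(x)$ does not converge. Finally, (\ref{eq:srlp}) would imply convergence, as in the proof of Theorem \ref{th:yaglom}.
\end{proof}

\section{Concluding remark} \label{sec:conclusion}

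We have not decided whether (a1) and (a2) imply the existence of a Yaglom limit when $d=3$. Our example uses three axes for the spiral and a fourth to feed it. It also depends on exact relations among the parameters, such as (\ref{eq:tune}), so it does not exclude convergence for generic parameters. For $d=2$ and $\rho=\gamma$, we have obtained the ratio limits but not the exact order of $P^n$.

\appendix
\section{Proof of Lemma \ref{le:basic}} \label{app:basic}

(i) Put $\alpha=\supp x\cap\supp x'$. Translate both levels so that $\min(x_i,x_i')=1$ for $i\in\alpha$. Only finitely many pairs of states arise. Join each pair within $\{x_i\ge1,\ i\in\alpha\}$ by (a1), and translate the path back.

(ii) We use the classical binomial argument (compare \cite{KO,Kesten}). The same translation and aperiodicity show that, for every large $N$, there is $\delta\in(0,1)$ such that $P^N=\delta I+(1-\delta)B$ with $B\ge O$. If $Ph\le h$, then $Bh\le h$. So, for fixed $r$, the numbers $b_k=B^kP^r(y,y')$ are bounded. We have
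\[
P^{Nn+r}(y,y')=\sum_k\binom nk(1-\delta)^k\delta^{n-k}b_k.
\]
The $n$-th root of the left side tends to $1$. Hence the terms with $|k/n-(1-\delta)|>\eps$, whose sum is exponentially small, can be ignored. For the other terms, replacing $n$ by $n+1$ multiplies the coefficient by $1+O(\eps)$. Thus $P^{n+N}(y,y')/P^n(y,y')\to1$. Using two consecutive values of $N$ gives (ii).

(iii) With $w=z^N$, we have
\[
\sum_nw^nP^{Nn+r}(y,y')=\frac1{1-\delta w}\sum_kb_k\Big(\frac{(1-\delta)w}{1-\delta w}\Big)^k.
\]
The right side is analytic near every $w\ne1$ with $|w|\le1$. So the singularities of $G_z(y,y')$ on the unit circle are $N$-th roots of unity. Again, use two consecutive values of $N$. \qed

\section{Proof of Lemma \ref{le:passage}} \label{app:passage}

\textit{Motion along a face.}
For an arrow $i\to j$, let $U$ be the sum of the coordinates other than $x_i$ and $x_j$. As long as $x_i>0$, the table shows that $U$ increases with probability at most $d\eta$. If $U>0$, it decreases with probability at least $1/(4d)$.

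The \emph{face model} is the Markov chain in which $x_i,x_j\in\Z$ are both treated as positive. Up to relabeling, it is the same for all four arrows. Start it with $U=0$, and cut it at the times when $U=0$. The resulting cycles are independent and identically distributed. Call a cycle \emph{exceptional} unless it is a single main step. An exceptional cycle of length at least $n$ has probability $O(\eta e^{-cn})$. Hence $(x_i,x_j)$ has a mean velocity $(-v,\lambda v)$, with $v=1+O(\eta)$ and $\lambda=2/3+O(\eta)$. Put $s=v(1-\lambda)$. The following facts hold uniformly in $\eta$.
\begin{itemize}
\item[(f1)] Outside an event of probability $\omega(n)$, for all $t\ge n$ the displacement at time $t$ is within $t^{0.6}$ of $t(-v,\lambda v)$, and the cycle containing $t$ is shorter than $t^{0.1}$.
\item[(f2)] With probability $1-O(\eta)$, $x_j$ never falls below its initial value.
\item[(f3)] For any fixed $n\ge1$, with probability $1-O(\eta)$ we have $U=0$ when $x_i$ has first decreased by $n$.
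\end{itemize}
Fact (f1) follows from Bernstein's inequality for the cycles. For (f2) or (f3) to fail, an exceptional cycle must be at least as long as the distance from its starting point to the value in question. The expected number of cycles that start at any given value of $x_i$, or of $x_j$, is bounded, because both velocities are bounded away from zero. So the probability of failure is at most $C\sum_n\eta e^{-cn}=O(\eta)$.

\textit{Leaving an axis.}
Keep the arrow $i\to j$. Start $\xi$ with $x_i=R$ large and with the other coordinates summing to at most $R^{0.2}$. Wait until $U=0$, and then make an \emph{attempt}, as follows.
\begin{itemize}
\item If $x_j>0$, couple $\xi$ with a face model. The attempt succeeds if $x_j$ stays positive forever in that model, and it fails when $x_j$ reaches $0$. By (f2), success has probability at least $1/2$.
\item If $x_j=0$, the chain is on the axis. For $i=4$, it stops. For $i\le3$, the attempt consists of one step. This step kills the chain with probability at least $1/2$, and equals $e_j$ with probability $\eta$.
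\end{itemize}
After an attempt that neither succeeds nor ends the chain, wait until $U=0$ and repeat.

Outside an event of probability $\omega(R)$, there are at most $R^{0.2}$ attempts. By (f1), each failed attempt lasts at most $R^{0.2}$ steps. By the drift of $U$, each wait lasts at most $R^{0.25}$ steps. Thus, within $R^{1/2}$ steps, during which $x_i$ stays positive, the chain is killed, stops or begins a successful attempt.

In the last case, (f1) shows that it stays within $O(R^{0.6})$ of $Re_i+tv(\lambda e_j-e_i)$ until $x_i=0$, and that its cycles have length $O(R^{0.1})$. It therefore first visits a midpoint of type $i$ at time
\[
\frac R{v(1+\lambda)}+O(R^{2/3})=\frac{(1-\lambda_0)R}s+O(R^{2/3}),
\]
and that midpoint has norm $\lambda_0R+O(R^{2/3})$. For the arrow $4\to1$, this proves statement (ii).

\textit{From one midpoint to the next.}
Start at a midpoint of type $i$ and norm $r$. By (f1), outside an event of probability $\omega(r)$, $\xi$ agrees with the face model until $x_i=0$. This happens at time $r/(2v)+O(r^{2/3})$. At that time, $x_j=R=(1+\lambda)r/2+O(r^{2/3})$, and the other coordinates sum to at most $R^{0.2}$.

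Apply the previous argument to the arrow that leaves $j$. Outside an event of probability $\omega(r)$, the chain is either killed or reaches a midpoint of type $j$. In the second case, the norm is $\lambda r+O(r^{2/3})$ and the total time is $r/v+O(r^{2/3})$. Since $1/v=(1-\lambda)/s$, this is a regular passage.

A successful attempt occurs with probability at least $\eta/2$, which gives the lower bound in statement (i). By (f3), with probability $1-O(\eta)$ the chain arrives exactly on the $j$-th axis. From there, it leaves the axis before being killed with probability $O(\eta)$. This gives the upper bound and completes the proof. \qed

\end{document}
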